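\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\begin{center}
{\LARGE\bf The distribution of the maximum}\\[1ex]
{\LARGE\bf of a Gaussian process: the case of a covariance}\\[1ex]
{\LARGE\bf with an expansion in exponentials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Let $M_T$ be the maximum over $[0,T]$ of a centred stationary Gaussian process whose covariance $r$ is H\"older continuous and tends to 0. We prove that if $r$ has an asymptotic expansion in exponentials to all orders, then so does the distribution function of $M_T$, at every fixed level $x$:
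\[
P(M_T\le x)\sim\sum_j q_{jx}(T)\,e^{-\theta_{jx}T}\qquad\mbox{as }T\to\infty .
\]
The $q_{jx}$ are polynomials, and each left half-plane contains finitely many of the complex exponents $\theta_{jx}$. No Markov property or lower bound on the spectral density is needed. If $r$ is completely monotone, its expansion is also necessary for that of the maximum, and the series is then exact.

A version with a moving boundary applies to fractional Brownian motion $B_H$. For every $H\in(0,1)$, $P(\max_{[0,1]}B_H\le y)$ has an expansion to all orders in powers of $y$ and $\log y$ as $y\to0$. For $H\le1/2$ it is a series in real powers of $y$ that converges for all $y>0$.

\noindent
{\bf Keywords:}~~Autoregressive process; Fractional Brownian motion; Fredholm theory; Maximum; Persistence.

\section{Introduction and summary}

The probability that a stationary process stays below a fixed level for a long time has a large literature, see Slepian (1962) and Bray {\it et al.} (2013). For a Markov process one can try to expand it in the eigenvalues of a kernel. Darling and Siegert (1953) treated one-dimensional diffusions. Withers and Nadarajah (2010) wrote the distribution function of the maximum of a second order autoregression as $\sum_j\beta_j\nu_j^n$, assuming a diagonal Jordan form for the kernel. For the leading eigenvalue of such models see Hinrichs {\it et al.} (2020) and Aurzada {\it et al.} (2021).

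Without a Markov structure much less is known. For general stationary Gaussian processes, Feldheim {\it et al.} (2025) proved that the exponential rate of decay exists when the spectral density is positive at the origin. For fractional Brownian motion, Molchan (1999) found the exponent, M\"onch (2026) obtained the leading term for $H<1/2$, and Hashorva and Novikov (2026) proved for all $H$ that
\begin{equation}
P\Big(\max_{[0,1]}B_H\le y\Big)=C_H\,y^{(1-H)/H}\big\{1+O(y^{\min(H,1-H)/H})\big\}.\label{HN}
\end{equation}
Exact formulas exist for a few covariances. These include $(1-|t|)_+$, see Shepp (1971), and $1/\cosh(t/2)$, see Poplavskyi and Schehr (2018), FitzGerald {\it et al.} (2022) and Dornic and Conte (2026). Outside the Markov and exactly solvable cases we have found no result that goes beyond the first term.

Here we show that expansions of the kind proposed by Withers and Nadarajah hold to all orders under a condition on the covariance alone.

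Let $X(t)$, $t\in\R$, be a stationary Gaussian process with mean 0, variance 1, continuous paths and covariance $r$. Set $M_T=\max_{[0,T]}X$. Throughout we suppose that for some $a\in(0,1]$,
\begin{equation}
1-r(t)\le C|t|^a,\qquad r(t)\to0\mbox{ as }t\to\infty.\label{hol}
\end{equation}
An {\it exponential polynomial} is a finite sum $\sum_jq_j(t)e^{-\theta_jt}$, where the $q_j$ are polynomials and the exponents $\theta_j$ are complex. We say that a function $v$ has a {\it complete expansion} if for every $N$,
\[
v(t)=\mbox{an exponential polynomial}+O(e^{-Nt})\qquad\mbox{as }t\to\infty.
\]
If $v$ is also locally integrable, its Laplace transform is meromorphic in the plane, with poles exactly at the points $-\theta_j$. The terms of the expansion are unique, and if $v(t)\to0$ then all exponents have positive real part.

In Section 2, we show that if $r$ has a complete expansion, then $X$ is a moving average of a finite order autoregression, with weights that decay at any prescribed exponential rate.

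In Section 3, we prove the main result, Theorem \ref{main}: {\it if $r$ has a complete expansion, then so does $P(M_T\le x)$, for every $x$.} The level may be replaced by a convergent boundary that has a complete expansion. This extends (\ref{HN}) to all orders. It also covers Riemann--Liouville processes, integrated fractional Brownian motion, and the heat equation with white noise initial data in every dimension.

In Section 4, we take $r$ completely monotone. We prove the converse: a complete expansion of $P(M_T\le x)$ at a single level forces one for $r$. We also show that the series then converges. This gives a convergent series for the distribution of the maximum of $B_H$ when $H\le1/2$.

We do not compute the exponents. Convergence of the series, and the converse, are proved only in the setting of Section 4.

Simon (2005) proved an equivalence of the same type for orthogonal polynomials on the circle. Meromorphic continuation for spin chains with exponential or faster interactions is treated by Hilgert and Rilke (2008). In Section 3 we borrow two devices from mathematical physics: inclusion--exclusion over cuts, as in the cluster expansions of Glimm and Jaffe (1987), and a renewal equation for irreducible pieces, as in Campanino {\it et al.} (2003).

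We write $\one(\cdot)$ for an indicator, $\partial=d/dt$, $\hat g(s)=\int g(t)e^{-st}dt$, and ${\cal H}^\sigma$ for the $L_2$ Sobolev space of order $\sigma$ on $\R$. The constant $C$ may change from line to line.

\section{Approximation using an autoregression}

Let $W$ be a two-sided Brownian motion. Let $p$ be a real polynomial of degree $d\ge1$ whose zeros lie in $\re s<0$, and let $\psi$ be the function on $[0,\infty)$ with $\hat\psi=1/p$. Then $Y=\psi*\dot W$ is the stationary autoregression
\begin{equation}
p(\partial)Y=\dot W,\label{ar}
\end{equation}
and ${\bf Y}=(Y,\partial Y,\ldots,\partial^{d-1}Y)$ is a Markov process. For a real distribution $g\in{\cal H}^{-d}$ we have $g*\psi\in L_2$, and we set $g*Y=(g*\psi)*\dot W$. This process has spectral density $|\hat g({\rm i}\omega)/p({\rm i}\omega)|^2/2\pi$. If $g$ has compact support in $(-l,l)$, then it is an ${\cal H}^{-d}$ limit of smooth functions supported there. So $(g*Y)(t)$ is then a function of $Y$ on $[t-l,t+l]$.

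\begin{theorem}\label{approx}
Suppose that (\ref{hol}) holds and $r$ has a complete expansion. There is $\kappa\in(0,1/4)$, depending only on $a$, with the following property. For every $N>0$ we can realize $X$ as $g*Y$, for some $p$ as above and some real $g\in{\cal H}^{-d}$ with
\begin{equation}
\cosh(Nt/2)\,g\in{\cal H}^{-d-1}.\label{decay}
\end{equation}
Also, for $l\ge2$ there is $g_l$ with compact support in $(-l,l)$ such that $X_l=g_l*Y$ has continuous paths and
\begin{equation}
E\max_{[0,1]}|X-X_l|\le Ce^{-\kappa Nl},\label{err}
\end{equation}
where $C$ does not depend on $l$.
\end{theorem}

\noindent{\bf Proof:}
We have $\hat r(s)=R(s)+R(-s)$, where $R(s)=\int_0^\infty r(t)e^{-st}dt$. By the expansion of $r$, $R$ is the sum of a bounded analytic function on $\re s>-N$ and a real rational function that vanishes at infinity and has its poles in $\re s<0$. Choose $p$ to be a multiple of the denominator. Then
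\[
F(s)=\hat r(s)\,p(s)p(-s)\,(4N^2-s^2)^{-d}
\]
is bounded and analytic in the strip $|\re s|<N$. It is even, real on the real axis, non-negative on the imaginary axis, and not identically 0. In particular its imaginary zeros have even order.

Map the strip onto the unit disc by $\tan(\pi s/4N)$. Let ${\cal B}$ be the Blaschke product formed from the zeros of $F$ in $\re s<0$, together with its imaginary zeros taken with half their order. This set is symmetric under conjugation, so ${\cal B}$ is real on the real axis, and ${\cal B}(s){\cal B}(-s)$ has the same zeros as $F$. By F. Riesz's factorization theorem, $F_0(s)=F(s)/\{{\cal B}(s){\cal B}(-s)\}$ is bounded. It is also zero-free, even, and positive on both axes. Define a real distribution $g$ by
\[
\hat g(s)={\cal B}(s)F_0(s)^{1/2}(2N+s)^d.
\]
Then $|\hat g/p|^2=\hat r$ on the imaginary axis, so $g*Y$ has the law of $X$. Also $\hat g(s)=O((1+|s|)^d)$ in the strip, which gives (\ref{decay}).

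By (\ref{hol}), the spectral mass outside $[-\omega,\omega]$ is $O(\omega^{-a})$. So $g\in{\cal H}^{\sigma-d}$ for $\sigma=a/3$. Let $g_l=\eta_lg$, where $\eta_l$ is smooth, equals 1 on $|t|\le l-1$, vanishes on $|t|\ge l-1/2$, and has derivatives bounded uniformly in $l$. Write
\[
g-g_l=\frac{1-\eta_l}{\cosh(Nt/2)}\cdot\cosh(Nt/2)\,g.
\]
The norm of $g-g_l$ is therefore $O(e^{-Nl/2})$ in ${\cal H}^{-d-1}$, and it is $O(1)$ in ${\cal H}^{\sigma-d}$. By H\"older's inequality its norm in ${\cal H}^{\sigma/2-d}$ is $O(e^{-\kappa Nl})$, where $\kappa=\sigma/(4+4\sigma)$. So $e^{\kappa Nl}(X-X_l)$ has variance at most $C$, and its increments over time $t$ have variance at most $C|t|^\sigma$. Dudley's entropy bound now gives continuity and (\ref{err}).
$\Box$

\medskip
The next result makes a boundary almost constant, at the cost of enlarging the Markov process.

\begin{theorem}\label{shift}
In the setting of Theorem \ref{approx}, let $b$ be a continuous real function on $\R$ that has a complete expansion and a finite limit $x$ at $+\infty$. Then there exist

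(i) a stationary Gaussian Markov process $Z$ of finite dimension, with continuous paths and with $Y$ as a coordinate, such that $\Cov(Z(0),Z(t))\to0$;

(ii) a function $\Lambda$ of $\{Z(t):t\le0\}$ with all moments finite;

(iii) a continuous function $b_1$, with $b-b_1$ bounded on $\R$ and $b_1(t)=x+O(e^{-Nt/4})$ as $t\to\infty$;

\noindent such that for every interval $J$,
\begin{equation}
P(X\le b\mbox{ on }J)=E\,\Lambda\,\one(X\le b_1\mbox{ on }J).\label{cm}
\end{equation}
\end{theorem}

\noindent{\bf Proof:}
Write $b=x+b_0+O(e^{-Nt/4})$, where $b_0$ is a real exponential polynomial with exponents in $0<\re\theta\le N/4$. By (\ref{decay}), $g$ can be convolved with any smooth function that, with its derivatives, is $O(e^{N|t|/3})$. Convolution with $g$ sends $q(t)e^{-\theta t}$ to $e^{-\theta t}\hat g(\partial-\theta)q(t)$. Since $\hat g$ is analytic and not identically 0, the operator $\hat g(\partial-\theta)$ maps the polynomials onto themselves. So $b_0=g*y_0$ for a real exponential polynomial $y_0$ with the same exponents as $b_0$.

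Let $y$ be smooth, equal to $y_0$ on $[-1,\infty)$ and to 0 on $(-\infty,-2]$. By (\ref{decay}), $g*y$ is bounded and continuous, and $g*(y-y_0)(t)=O(e^{-Nt/2})$ as $t\to\infty$. So $b_1=b-g*y$ satisfies (iii). Set
\[
\phi=p(\partial)y,\qquad\Lambda=\exp\Big(-\int\phi\,dW-\frac12\int\phi^2\Big).
\]
By the Cameron--Martin theorem, weighting by $\Lambda$ gives $X$ the law of $X-g*y$. This proves (\ref{cm}).

On $[0,\infty)$, $\phi$ belongs to a finite-dimensional, translation invariant space of real decaying exponential polynomials. For a basis $\{v_i\}$ of this space, set
\[
V_i(t)=\int_t^\infty v_i(s-t)\,dW(s),\qquad Z=({\bf Y},V).
\]
The path of $Z$ before time $t$ is a function of $V(t)$ and the noise before $t$. The path after $t$ is a function of ${\bf Y}(t)$ and the noise after $t$. These two noises are independent. They remain so given $Z(t)$, since ${\bf Y}(t)$ is a function of the first and $V(t)$ of the second. So $Z$ is Markov, and (i) follows. Finally, $\int_{-2}^0\phi\,dW$ is a function of ${\bf Y}$ on $[-2,0]$ by (\ref{ar}), and $\int_0^\infty\phi\,dW$ is linear in $V(0)$. This gives (ii).
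$\Box$

\begin{lemma}\label{anti}
For every compact interval $J$, continuous function $b$ and $\epsilon>0$,
\[
P\big(|\max_J(X-b)|\le\epsilon\big)\le C(1+|J|)\,\epsilon,
\]
where $C$ depends only on $r$.
\end{lemma}

\noindent{\bf Proof:}
Divide $J$ into at most $C(1+|J|)$ intervals, on each of which $r(t-t')\ge1/2$. Fix $t'$ in one of them and condition on the process $X(t)-r(t-t')X(t')$, which is independent of $X(t')$. The maximum over this interval is then an increasing function of $X(t')$ with slope at least $1/2$. So it lies in $[-\epsilon,\epsilon]$ with probability at most $2\epsilon$. Now add over the intervals.
$\Box$

\section{The case of $r$ with a complete expansion}

We shall use the hypercontractive inequality of Nelson (1973). If the Gaussian families $\xi,\xi'$ are jointly Gaussian, and their linear combinations have correlation at most $\varrho$, then for $1<q\le q'<\infty$,
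\begin{equation}
\|E\{\phi(\xi')\mid\xi\}\|_{q'}\le\|\phi(\xi')\|_q\qquad\mbox{provided that }\varrho^2\le(q-1)/(q'-1).\label{nel}
\end{equation}
We shall also use the analytic Fredholm theorem, Theorem VI.14 of Reed and Simon (1980). If ${\cal A}(z)$ is an analytic family of compact operators on a Hilbert space, for $z$ in a disc, and $1-{\cal A}(z)$ is invertible at one point, then $(1-{\cal A}(z))^{-1}$ is meromorphic in the disc.

\begin{theorem}\label{main}
Suppose that (\ref{hol}) holds and $r$ has a complete expansion. Then for every real $x$, $P(M_T\le x)$ has a complete expansion as $T\to\infty$.

More generally, let $b$ be a continuous real function on $\R$ that has a complete expansion and a finite limit $x$ at $+\infty$. Let $t_0=0$, or let $t_0=-\infty$ and suppose that $b(t)\ge|t|$ for all sufficiently negative $t$. Then
\[
u(T)=P(X(t)\le b(t)\mbox{ for }t_0\le t\le T)
\]
has a complete expansion.
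\end{theorem}

\noindent{\bf Proof:}
Fix $N_0>0$. We shall expand $u$ with error $O(e^{-N_0T})$. Set $A=2016(N_0+2)$, and apply Theorems \ref{approx} and \ref{shift} with $N=A/\kappa$. Then take $L$ large, and set $\delta=e^{-AL/3}$. In particular we take $L$ so large that (\ref{nel}) applies to $Z(0),Z(t)$ with $\varrho=1/2$ for all $t\ge L$. So it holds for $(q,q')=(2,4)$ and $(3/2,3)$. Let $\tau\in[L,2L)$. All bounds below are uniform in $\tau$.

\medskip\noindent{\it Step 1: local approximations.}
For an integer $j$, let block $j$ be the interval $[\tau+(j-1)L,\tau+jL]$. Let $J_j$ be block $j$ for $j\ge1$, and let $J_0=\{t\in\R:t_0\le t\le\tau\}$. We call $j\ge0$ a site. By (\ref{cm}),
\[
u(\tau+nL)=E\,\Lambda\prod_{j=0}^n\chi_j,\qquad\chi_j=\one(X\le b_1\mbox{ on }J_j).
\]
For an integer $k\ge0$ put $l=(k+1)L$ and
\[
\chi_{j,k}=\begin{cases}\one(X_l\le x\mbox{ on }J_j),&k<j,\\ \one(X_l\le b_1\mbox{ on }J_j\cap[-l,\infty)),&k\ge j.\end{cases}
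\]
The intervals here have length at most $3l$. If $k<j$ then $J_j\subset[l,\infty)$, so $|b_1-x|\le Ce^{-Al}$ on $J_j$. If $t_0=-\infty$, the probability that $X>b_1$ somewhere on $(-\infty,-l]$ is at most $Ce^{-l^2/4}$, by the Gaussian tail bound for $M_1$. Now apply (\ref{err}), Markov's inequality, and Lemma \ref{anti} with $\epsilon$ a multiple of $e^{-Al/2}$. This gives
\[
P(\chi_{j,k}\ne\chi_j)\le Cle^{-Al/2}\le\delta^{k+1}/2.
\]
Here $C$ does not depend on $L,j,k$, so the last inequality holds for large $L$. Hence $\chi_{j,k}\to\chi_j$ almost surely as $k\to\infty$. Set $\chi_{j,\infty}=\chi_j$.

For $k\ge1$ say that site $j$ is {\it $k$-bad} if $\chi_{j,k}\ne\chi_{j,k-1}$. This event has probability at most $\delta^k$. For $j\ge1$ it depends only on $Z$ in blocks $j-k-1,\ldots,j+k+1$. For $j=0$ it depends on $Z$ in a bounded interval that ends with block $k+1$.

Suppose that events $E_1,\ldots,E_h$ depend on $Z$ in successive intervals $[s_i,s_i']$, where $s_{i+1}\ge s_i'+L$. Put $\phi_i=P(E_i\cap\cdots\cap E_h\mid Z(s_i))$ and $\phi_{h+1}=1$. The Markov property, H\"older's inequality and (\ref{nel}) give
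\[
\|\phi_i\|_2\le P(E_i)^{1/4}\,\|E\{\phi_{i+1}\mid Z(s_i')\}\|_4\le P(E_i)^{1/4}\|\phi_{i+1}\|_2.
\]
So
\begin{equation}
P(E_1\cap\cdots\cap E_h)\le\prod_iP(E_i)^{1/4}.\label{dec}
\end{equation}

\medskip\noindent{\it Step 2: irreducible pieces.}
Consider the sites $0,\ldots,n$. A {\it cut} is a gap between two consecutive sites. For a set $S$ of cuts, let $k_j(S)$ be the number of sites strictly between $j$ and the nearest cut in $S$, with $k_j(\emptyset)=\infty$. Set $\Theta(S)=\prod_j\chi_{j,k_j(S)}$. Then
\[
\prod_{j=0}^n\chi_j=\Theta(\emptyset)=\sum_S\ \sum_{S'\supset S}(-1)^{|S'\setminus S|}\,\Theta(S').
\]
The set $S$ divides the sites into intervals $I$, which we call pieces. Let $S_I$ be the set of cuts in $S$ that bound $I$. For $j\in I$, $k_j(S')$ depends only on $S_I$ and the cuts of $S'$ inside $I$. So the inner sum factorizes:
\begin{equation}
\prod_{j=0}^n\chi_j=\sum_S\prod_Iw_I,\qquad w_I=\sum_{S''}(-1)^{|S''|}\prod_{j\in I}\chi_{j,k_j(S''\cup S_I)},\label{cuts}
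\end{equation}
where $S''$ runs over the sets of cuts inside $I$. The weight $w_I$ depends also on whether $I$ is the first piece, a middle piece, the last piece or the only piece. In each case $|w_I|\le2^{|I|}$. We claim that in each case
\begin{equation}
\|w_I\|_4\le e^{-(N_0+1)L|I|}\qquad\mbox{if }|I|\ge2.\label{small}
\end{equation}

Let $c$ be a cut inside $I$. Adding $c$ to $S''$ replaces $k_j$ by the minimum of $k_j$ and $k_j(\{c\})$. If no $j\in I$ is $k$-bad for any $k>k_j(\{c\})$, this changes no factor, and the terms of $w_I$ cancel in pairs. So if $w_I\ne0$, the two sites next to $c$ lie in $[j-k,j+k]$ for some $k$ and some $k$-bad site $j\in I$. As this holds for every $c$, the integer intervals $[j-k-2,j+k+2]$ obtained in this way cover $I$.

Select disjoint intervals from this finite cover, longest first. The selected intervals contain at least $|I|/3$ integers in total. Each contains $2k+5\le7k$ integers, so $\sum k\ge|I|/21$ over the selection. By (\ref{dec}), a given selection is bad with probability at most $\prod\delta^{k/4}$. The centres of its intervals are distinct sites of $I$. So, if $\delta^{1/8}\le1/2$,
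\[
P(w_I\ne0)\le\delta^{|I|/168}\Big(1+\sum_{k\ge1}\delta^{k/8}\Big)^{|I|}\le(2\delta^{1/168})^{|I|}.
\]
Hence $\|w_I\|_4\le(4\delta^{1/672})^{|I|}=(4e^{-(N_0+2)L})^{|I|}$. This proves (\ref{small}).

\medskip\noindent{\it Step 3: a Fredholm equation.}
Let $\zeta_i$ be the path of $Z$ on blocks $i$ and $i+1$, translated to $[0,2L]$. This is a stationary Markov chain whose law does not depend on $\tau$. Let ${\cal E}$ be the complex $L_2$ space of the law of $\zeta_0$.

The weight of a middle piece $[i,i']$ is a function of $\zeta_{i-1},\ldots,\zeta_{i'}$. The weight of a last piece $[i,n]$ is a function of $\zeta_{i-1},\zeta_i,\ldots$. In both cases only the $\chi_{j,k}$ with $k<j$ occur. So these functions depend on the length of the piece but not on its position or on $\tau$. For a first piece $[0,m]$, $\Lambda w_{[0,m]}$ is a function of $\ldots,\zeta_{m-1},\zeta_m$. Define operators ${\cal K}_m$ on ${\cal E}$, elements $\alpha_m,\beta_m$ of ${\cal E}$, and numbers $\gamma_m$ by
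\begin{align*}
{\cal K}_m\phi(\zeta_0)&=E\{w_{[1,m]}\,\phi(\zeta_m)\mid\zeta_0\}&&\mbox{(middle piece, $m\ge1$)},\\
\beta_m(\zeta_0)&=E\{w_{[1,m]}\mid\zeta_0\}&&\mbox{(last piece, $m\ge1$)},\\
\alpha_m(\zeta_m)&=E\{\Lambda w_{[0,m]}\mid\zeta_m\}&&\mbox{(first piece, $m\ge0$)},\\
\gamma_m&=E\,\Lambda w_{[0,m]}&&\mbox{(only piece, $m\ge0$)}.
\end{align*}
Set ${\cal K}(z)=\sum_m{\cal K}_mz^m$, and define $\alpha(z),\beta(z),\gamma(z)$ in the same way. By (\ref{cuts}) and the Markov property, for small $z$,
\begin{equation}
\sum_{n\ge0}u(\tau+nL)z^n=\gamma(z)+E\big[\alpha(z)\cdot(1-{\cal K}(z))^{-1}\beta(z)\big].\label{ren}
\end{equation}

For $m\ge3$, the time intervals of $\zeta_0$ and $\zeta_m$ are at least $L$ apart. Apply (\ref{nel}) with $(q,q')=(3/2,3)$ to the values of $Z$ at the two ends of the gap. This gives
\[
E|\phi'(\zeta_0)\phi(\zeta_m)|^{4/3}\le(\|\phi'\|_2\|\phi\|_2)^{4/3}\qquad\mbox{for }\phi,\phi'\in{\cal E}.
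\]
So $\|{\cal K}_m\|\le\|w_{[1,m]}\|_4$ by H\"older's inequality. Also $\|\alpha_m\|_2$, $\|\beta_m\|_2$ and $|\gamma_m|$ are at most $C$ times the $L_4$ norm of the weight that defines them. By (\ref{small}), all four series are analytic in the disc $|z|<e^{(N_0+1)L}$.

A product ${\cal K}_{m_1}{\cal K}_{m_2}{\cal K}_{m_3}$ has the form $\phi\mapsto E\{w\,\phi(\zeta_m)\mid\zeta_0\}$, with $w$ bounded and $m\ge3$. By the Markov property, the density of $(\zeta_0,\zeta_m)$ with respect to the product of its marginals is that of the two Gaussian vectors at the ends of the gap. The square of this density has integral $\prod_i(1-\varrho_i^2)^{-1}<\infty$, where the $\varrho_i\le1/2$ are the canonical correlations. So the product is a Hilbert--Schmidt operator, and ${\cal K}(z)^3$ is compact. Since ${\cal K}(0)=0$, the analytic Fredholm theorem shows that
\[
(1-{\cal K}(z))^{-1}=\{1+{\cal K}(z)+{\cal K}(z)^2\}\,(1-{\cal K}(z)^3)^{-1}
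\]
is meromorphic in the disc. It does not depend on $\tau$.

\medskip\noindent{\it Step 4: removing the block length.}
Steps 1--3 apply to both $L$ and $L'=\sqrt2L$. Choose $N_1\in(N_0,N_0+1)$ so that there is no pole on $|z|=e^{N_1L}$ in the first case or on $|z|=e^{N_1L'}$ in the second. Apply the residue theorem to (\ref{ren}) and put $T=\tau+nL$. We obtain
\begin{equation}
u(T)=\sum_{j,h}c_{jh}(T)\,T^he^{-\theta_jT}+O(e^{-N_1T}).\label{per}
\end{equation}
The sum is finite, $\re\theta_j<N_1$, the $\theta_j$ are distinct modulo $2\pi{\rm i}/L$, and the $c_{jh}$ are bounded with period $L$. They are also measurable. To see this, multiply (\ref{ren}) by a fixed polynomial that cancels the poles in $|z|\le e^{N_1L}$. The result is a power series that converges there and has coefficients measurable in $\tau$.

The Laplace transform of a bounded function with period $L$ is meromorphic, with at most simple poles at the points $2\pi{\rm i}k/L$. The residues are its Fourier coefficients. So by (\ref{per}), the Laplace transform of $u$ is meromorphic in $\re s>-N_1$. Its poles there are exactly those points $-\theta_j+2\pi{\rm i}k/L$ for which some $c_{jh}$ has a non-zero $k$th Fourier coefficient.

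The same holds for $L'$. A progression with step $2\pi{\rm i}/L$ meets one with step $2\pi{\rm i}/L'$ at most once. So there are finitely many poles, and each $c_{jh}$ equals a trigonometric polynomial almost everywhere. Thus $u$ is an exponential polynomial plus $O(e^{-N_1T})$ outside a null set. Since $X$ has continuous paths, $u$ is left-continuous, and the bound extends to all large $T$.
$\Box$

\medskip
The expansion has no terms if $u$ decays faster than every exponential. Suppose however that $\int r>0$. Then $\theta=-\lim T^{-1}\log P(M_T\le x)$ exists and is finite, by Theorem 1 of Feldheim {\it et al.} (2025). The Laplace transform of a positive function is singular at its abscissa of convergence. So $\theta$ is one of the exponents of $P(M_T\le x)$, and no exponent has smaller real part.

\begin{corollary}\label{ss}
Let $B(s)$, $s\ge0$, be a centred Gaussian process with continuous paths, self-similar of index $H>0$, with $EB(1)^2=1$. Suppose that $r(t)=e^{Ht}EB(1)B(e^{-t})$ satisfies (\ref{hol}) and has a complete expansion. Then for every $N$, as $y\downarrow0$,
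\[
P\Big(\max_{[0,1]}B\le y\Big)=\sum_{\re\lambda_j\le N}q_j(\log y)\,y^{\lambda_j}+O(y^N).
\]
The sum is finite, and the polynomials $q_j$ and complex numbers $\lambda_j$ do not depend on $N$. This holds in particular for fractional Brownian motion with any $H\in(0,1)$.
\end{corollary}

\noindent{\bf Proof:}
The process $X(t)=e^{-Ht}B(e^t)$ is stationary with covariance $r$. For $y=e^{-HT}$, self-similarity gives
\begin{equation}
P\Big(\max_{[0,1]}B\le y\Big)=P(X(t)\le e^{-Ht}\mbox{ for all }t\le T).\label{lam}
\end{equation}
Now apply Theorem \ref{main} with $t_0=-\infty$. For fractional Brownian motion and $t\ge0$,
\begin{equation}
2r(t)=e^{-Ht}+e^{Ht}\{1-(1-e^{-t})^{2H}\}=e^{-Ht}+\sum_{j\ge1}(-1)^{j+1}\binom{2H}{j}e^{-(j-H)t},\label{fbm}
\end{equation}
so the assumptions hold.
$\Box$

\medskip
The corollary also covers the Riemann--Liouville processes $\sqrt{2H}\int_0^s(s-v)^{H-1/2}dW(v)$, $H>0$, which include the repeated integrals of Brownian motion. For these $r(t)$ is $e^{-t/2}$ times a power series in $e^{-t}$. It covers integrated fractional Brownian motion too, whose covariance at times 1 and $s<1$ is a linear combination of powers of $s$ and of $1-s$.

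\begin{corollary}
For any $D\ge1$, let $v(s)$ be the value at the origin, at time $s$, of the solution of the heat equation on $\R^D$ started from Gaussian white noise. Then the probability that $v$ has no zero in $[1,e^T]$ has a complete expansion as $T\to\infty$.
\end{corollary}

\noindent{\bf Proof:}
After standardizing, $v(e^t)$ is stationary with covariance
\[
\{\cosh(t/2)\}^{-D/2}=2^{D/2}e^{-Dt/4}(1+e^{-t})^{-D/2}.
\]
By symmetry and Lemma \ref{anti}, the probability is $2P(M_T\le0)$.
$\Box$

\medskip
The existence of the leading exponent in this problem was proved by Dembo and Mukherjee (2015).

\section{The case of $r$ completely monotone}

We now suppose that (\ref{hol}) holds and that, for a probability measure $m$ on $(0,\infty)$,
\begin{equation}
r(t)=\int e^{-\lambda|t|}\,m(d\lambda).\label{cmr}
\end{equation}
No rate of decay is assumed. Call a finite positive measure on $[0,\infty)$ {\it discrete} if it is carried by a set with no finite accumulation point. Its Laplace transform has a complete expansion if and only if it is discrete. Indeed, a complete expansion makes its Stieltjes transform meromorphic in the plane, so Stieltjes inversion shows that it is discrete. The other direction is clear.

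\begin{theorem}\label{conv}
Suppose that (\ref{hol}) and (\ref{cmr}) hold, and fix any real $x$. Then $P(M_T\le x)$ has a complete expansion if and only if $r$ has one. In that case
\begin{equation}
P(M_T\le x)=\sum_{j\ge0}\beta_j\,e^{-\theta_jT}\qquad\mbox{for all }T>0,\label{exact}
\end{equation}
where $\beta_j>0$, and the real numbers $\theta_0<\theta_1<\cdots$ have no finite accumulation point.
\end{theorem}

\noindent{\bf Proof:}
Let $U_t(f)$, for real $f\in L_2(m)$, be the centred Gaussian family with
\[
E\,U_s(f)U_t(f')=\int f(\lambda)f'(\lambda)e^{-\lambda|t-s|}\,m(d\lambda).
\]
Then $U$ is a stationary reversible Markov process, and we may take $X(t)=U_t(1)$. On the square integrable functions of $U_0$ define, for $T>0$,
\[
Q_T\phi=E\{\phi(U_T)\mid U_0\},\qquad K_T\phi=E\{\one(M_T\le x)\,\phi(U_T)\mid U_0\},
\]
and let $K_0$ be the identity. The $K_T$ form a semigroup of self-adjoint contractions, weakly continuous for $T>0$ by Lemma \ref{anti}. By the spectral theorem,
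\[
P(M_T\le x)=\langle1,K_T1\rangle=\int e^{-\theta T}\mu(d\theta),\qquad T>0,
\]
for a finite positive measure $\mu$ on $[0,\infty)$. Since $r>0$, $P(M_T\le x\mid X(0))$ is a non-increasing function of $X(0)$ that tends to 1 at $-\infty$. In particular $\mu\ne0$. We must show that $\mu$ is discrete if and only if $m$ is.

Suppose that $m$ is discrete, with atoms $\lambda_i$. Products of Hermite polynomials diagonalize $Q_T$, with eigenvalues $\exp(-T\sum n_i\lambda_i)$, where the $n_i$ are non-negative integers. So $Q_T$ is compact. Dodds and Fremlin (1979) showed that a positivity preserving operator on $L_2$ is compact if it is dominated by a compact one. As $0\le K_T\phi\le Q_T\phi$ for $\phi\ge0$, $K_T$ is compact. So $\mu$ is discrete and (\ref{exact}) holds.

Conversely, suppose that $\mu$ is discrete, with atoms $\theta_0<\theta_1<\cdots$. Then
\[
K_T1=\sum_je^{-\theta_jT}\psi_j,\qquad T>0,
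\]
where the $\psi_j$ are orthogonal eigenfunctions with $E\psi_j=\|\psi_j\|_2^2=\mu\{\theta_j\}$.

For a compact set $J\subset(0,\infty)$ write $\xi_J=U_0(\one_J)$. Splitting $L_2(m)$ into functions on $J$ and on its complement makes $Q_1$ a tensor product of two contractions. By (\ref{nel}), the first maps $L_2$ into $L_q$ for some $q>2$, so it remains bounded on $L_2$ after multiplication by $\xi_J$. Hence
\begin{equation}
\|\xi_JK_1\phi\|_2\le\|\xi_JQ_1|\phi|\,\|_2\le C_J\|\phi\|_2.\label{xi}
\end{equation}
In particular $\xi_J\psi_0\in L_2$.

There is a finite positive measure $\pi_T$ on $[0,T]$ such that
\[
E\,\xi\,\one(M_T\le x)=-\int\Cov(\xi,X(v))\,\pi_T(dv)
\]
for every centred $\xi$ jointly Gaussian with $X$. For the maximum over a finite grid this is Gaussian integration by parts. Taking $\xi=X(0)$ bounds the total mass by $1/r(T)$, so we can pass to a weak limit along increasing grids with dense union. Now take $\xi=U_t(\one_J)$ and use the Markov property at time $t$:
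\begin{equation}
\int\!\!\int_Je^{-\lambda|t-v|}\,m(d\lambda)\,\pi_T(dv)=-\langle K_t1,\,\xi_JK_{T-t}1\rangle,\qquad0\le t\le T.\label{ibp}
\end{equation}
If $T\ge2$, one of $t$ and $T-t$ is at least 1. So by (\ref{xi}) the right side is at most $C_Je^{-\theta_0T}$. Choosing $J$ with $m(J)>0$, we see that the measures $e^{\theta_0T}\pi_T$ give uniformly bounded mass to intervals of length 1. Let $\nu$ be a vague limit of them on $[0,\infty)$ as $T\to\infty$. Then (\ref{ibp}) gives, for every $J$ and $t\ge0$,
\begin{equation}
\int\!\!\int_Je^{-\lambda|t-v|}\,m(d\lambda)\,\nu(dv)=-e^{\theta_0t}\langle K_t1,\,\xi_J\psi_0\rangle.\label{lim}
\end{equation}

We claim that $\nu\ne0$. Otherwise, putting $t=0$ and letting $J$ increase to $(0,\infty)$ would give $EX(0)\psi_0=0$. But $E\{\psi_0\mid X(0)\}$ is the $L_2$ limit of $e^{\theta_0T}P(M_T\le x\mid X(0))$. So it is a non-increasing function of $X(0)$, with positive mean, that vanishes for $X(0)>x$. Hence $EX(0)\psi_0<0$, and the claim follows.

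Let $\hat\nu(s)=\int e^{-sv}\nu(dv)$ for $\re s>0$. Take Laplace transforms in $t$ in (\ref{lim}). For $\re s>0$, $s\notin J$, we obtain
\begin{equation}
\hat\nu(s)\int_J\frac{2\lambda\,m(d\lambda)}{\lambda^2-s^2}=\int_J\frac{\hat\nu(\lambda)\,m(d\lambda)}{\lambda-s}-\sum_j\frac{\langle\psi_j,\xi_J\psi_0\rangle}{s+\theta_j-\theta_0}.\label{wh}
\end{equation}
The numerators in the last sum are absolutely summable, by the inequalities of Cauchy--Schwarz and Bessel. So this sum is meromorphic in the plane.

If $m$ is a point mass there is nothing to prove. Otherwise choose two disjoint compact sets $J$ of positive measure. For each, the integral on the left of (\ref{wh}) is positive on the imaginary axis. So (\ref{wh}) continues $\hat\nu$ meromorphically to the complement of $J\cup(-J)$. The two continuations agree on their common domain, which is connected. Hence $\hat\nu$ is meromorphic in the plane, and it is not identically 0. Therefore the set
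\[
\Delta=\{\lambda>0:\ \hat\nu(-\lambda)=0\mbox{ or }\lambda=\theta_j-\theta_0\mbox{ for some }j\}
\]
has no finite accumulation point. Let $J$ be any compact subset of $(0,\infty)\setminus\Delta$. Dividing (\ref{wh}) by $\hat\nu(s)$ shows that $\int_J(\lambda+s)^{-1}m(d\lambda)$ continues analytically across $-J$. By Stieltjes inversion, $m(J)=0$. So $m$ is carried by $\Delta$, and is discrete.
$\Box$

\medskip
For example, take $r(t)=e^{-|t|}/(1+|t|)$, for which $m$ has a density. Then $P(M_T\le x)$ has no complete expansion at any level. So the hypothesis of Theorem \ref{main} cannot be weakened to exponential decay of $r$.

\begin{corollary}
Let $0<H\le1/2$, and let $\theta_j$ be the exponents in (\ref{exact}) for the covariance (\ref{fbm}) and $x=0$. There are real constants $a_j$ such that for every $y>0$,
\[
P\Big(\max_{[0,1]}B_H\le y\Big)=\sum_{j\ge0}a_j\,y^{\theta_j/H},
\]
and the series converges absolutely.
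\end{corollary}

\noindent{\bf Proof:}
For $H\le1/2$ the coefficients in (\ref{fbm}) are non-negative, a fact also used by Hashorva and Novikov (2026). So (\ref{cmr}) holds with $m$ discrete and $m\{H\}>0$. The process $U$ then consists of independent Ornstein--Uhlenbeck processes $U_t(\one_{\{\lambda\}})$, one for each atom $\lambda$ of $m$, whose sum is $X(t)$.

Obtain $\tilde U$ from $U$ by subtracting $e^{-Ht}$ from the component with rate $H$. This does not change the transition law, and the components of $\tilde U_t$ add to $X(t)-e^{-Ht}$. Fix $t_1\in\R$. The law of $\tilde U_{t_1}$ is a one-dimensional shift of the stationary law, so it has an $L_2$ density with respect to that law. Hence so does the smaller measure
\[
P(\tilde U_{t_1}\in\cdot\,,\ X(t)\le e^{-Ht}\mbox{ for all }t\le t_1).
\]
Call its density $\rho$. By the Markov property, for $T>t_1$ the probability (\ref{lam}) equals
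\[
\langle\rho,K_{T-t_1}1\rangle=\sum_ja_je^{-\theta_jT},\qquad a_j=e^{\theta_jt_1}\langle\rho,\psi_j\rangle.
\]
The series converges absolutely, since $\sum_j|\langle\rho,\psi_j\rangle|\le\|\rho\|_2$. By uniqueness of expansions, $a_j$ does not depend on $t_1$. As $t_1$ is arbitrary, the formula holds for every $y=e^{-HT}>0$.
$\Box$

\medskip
For $H=1/2$ this is the Taylor series of $2\Phi(y)-1$, where $\Phi$ is the standard normal distribution function.

\end{document}
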